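# Short Proofs for a Least Squares Approach to Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Moré formulated the nonlinear complementarity problem for a differentiable mapping as a bound-constrained least squares problem, and proved that a stationary point yields a solution if and only if it is regular. We prove this theorem in a few lines by solving for the slack variables. We also give short, self-contained proofs of his convergence theorems for a trust region method. For continuously differentiable mappings, every regular limit point is a solution. Near a strictly complementary solution that satisfies a nonsingularity condition, the iterates converge at least R-linearly. The rate is Q-linear, Q-superlinear, or (for a Lipschitz Jacobian) Q-quadratic under the corresponding subproblem tolerances.

## 1 Introduction

A common way to solve the nonlinear complementarity problem

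$$x\ge 0,\qquad f(x)\ge 0,\qquad x^Tf(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R^n$, is to minimize a merit function. Minimization methods can only be expected to find stationary points, so one must determine when a stationary point solves (1.1).

Moré [9] studied this question for the problem

$$\min\left\{F(z)=\tfrac12\|h(z)\|^2 : z=(x,y)\ge0\right\},\qquad h(x,y)=\begin{pmatrix}f(x)-y\\ \operatorname{diag}(y)\,x\end{pmatrix}. \tag{1.2}$$

His main theorem [9, Theorem 3.2] states that a stationary point $(x,y)$ yields a solution of (1.1) exactly when $x$ is regular, in the sense recalled below. He used it to prove global and superlinear convergence of a trust region method. Our theorem numbers and comparisons refer to the 1994 preprint of [9].

Characterizations of the same kind were obtained by De Luca, Facchinei, and Kanzow [4] for the Fischer–Burmeister function, and by Facchinei and Kanzow [6] for the implicit Lagrangian. Yamashita and Fukushima [11] studied other merit functions on the nonnegative orthant. These functions have no slack variables, and the results do not state the theorem for (1.2). Andreani, Júdice, Martínez, and Patrício [1] gave further sufficient conditions for the sum of squares merit function. Lin and Moré [8] developed the trust region analysis for general bound-constrained problems.

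Section 2 contains the proof of the main theorem and can be read by itself. The proof in [9] introduces two multiplier vectors and determines the signs of several auxiliary vectors, one index set at a time. We replace this case analysis by one formula for $y$.

The remaining sections recover the convergence theorems of [9] from a single estimate for the Cauchy step. Section 3 proves global convergence without appealing to the theory of Burke, Moré, and Toraldo [2], and without assuming that the iterates are bounded. Section 4 proves the rates of convergence without analyzing the minor iterations that generate the step. No proof relies on a cited result.

We write $\|\cdot\|$ for the Euclidean norm. Inequalities, minima, and the positive part $[\,\cdot\,]_+$ act componentwise. A vector $z\ge0$ is *stationary* if $\nabla F(z)^Td\ge0$ for every feasible direction $d$, that is, every $d$ with $d_i\ge0$ whenever $z_i=0$. This is equivalent to the Kuhn–Tucker condition $\min(z,\nabla F(z))=0$.

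## 2 Regularity

A vector $x\ge0$ partitions the indices into the four sets

$$\begin{aligned}
\mathcal C&=\{i: f_i(x)\ge0,\ x_if_i(x)=0\}, & \mathcal P&=\{i:x_i>0,\ f_i(x)>0\},\\
\mathcal N&=\{i:x_i>0,\ f_i(x)<0\}, & \mathcal R&=\{i:x_i=0,\ f_i(x)<0\},
\end{aligned}$$

and $x$ solves (1.1) exactly when all indices belong to $\mathcal C$.

**Definition 2.1** (Moré [9]). *A vector $x\ge0$ is regular if to each $r\ne0$ with*

$$r_{\mathcal C}=0,\qquad r_{\mathcal N}<0,\qquad r_{\mathcal P}>0,\qquad r_{\mathcal R}<0 \tag{2.1}$$

*there corresponds a vector $p$ with*

$$p_{\mathcal C}\le0,\qquad p_{\mathcal P}\ge0,\qquad p_{\mathcal R}\le0,\qquad r^Tf'(x)p>0. \tag{2.2}$$

**Theorem 2.2.** *Let $f$ be differentiable on $\mathbb R^n_+$, and let $(x,y)$ be a stationary point of (1.2). Then $x$ solves (1.1) if and only if $x$ is regular. In that case $h(x,y)=0$.*

**Proof.** A solution is regular, since then only $r=0$ satisfies (2.1).

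For the converse, write $f_i=f_i(x)$. The variable $y_i$ enters $2F$ only through the strictly convex quadratic $(f_i-y_i)^2+x_i^2y_i^2$. By stationarity, $y_i$ minimizes this quadratic on $[0,\infty)$. Hence, with $r=f(x)-y$,

$$y_i=\frac{[f_i]_+}{1+x_i^2},\qquad r_i=\min(f_i,0)+\frac{x_i^2\,[f_i]_+}{1+x_i^2}. \tag{2.3}$$

Thus $r$ satisfies (2.1), and $x_iy_i=0$ for $i\notin\mathcal P$. In particular, $h(x,y)=0$ if $x$ is a solution.

If $x$ is regular but not a solution, then $r\neq0$, and we may choose $p$ as in (2.2). Every index with $x_i=0$ lies in $\mathcal C\cup\mathcal R$, so $(-p,0)$ is a feasible direction. Stationarity now gives the contradiction

$$0\ \ge\ \nabla_xF(x,y)^Tp\ =\ r^Tf'(x)p+\sum_{i\in\mathcal P}x_iy_i^2\,p_i\ >\ 0. \qquad\blacksquare$$

The last step, in which the gradient is tested against $p$, is Moré's, and arguments of this form also appear in [4, 6]. The simplification lies in (2.3), which displays all the required signs at once. Eliminating the variables that enter a least squares problem linearly is a classical device; see Golub and Pereyra [7]. We have not seen it applied to this theorem.

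## 3 Global Convergence

We first recall the trust region method of [9]. From now on $f$ is continuously differentiable on $\mathbb R^n_+$. The method starts from any $z_0\ge0$ and $\Delta_0>0$, and uses constants

$$0<\mu_0<\tfrac12,\qquad \mu_1,\gamma_1,\gamma_2>0,\qquad 0<\eta_1<\eta_2<1,\qquad 0<\sigma_1<\sigma_2<1<\sigma_3 .$$

At the iterate $z_k=(x_k,y_k)$, set $h_k=h(z_k)$, $J_k=h'(z_k)$, and $g_k=J_k^Th_k=\nabla F(z_k)$. The model and the projected gradient path are

$$\psi_k(s)=\tfrac12\left(\|h_k+J_ks\|^2-\|h_k\|^2\right)=g_k^Ts+\tfrac12\|J_ks\|^2,$$

$$s_k(\alpha)=[z_k-\alpha g_k]_+-z_k=-\min(\alpha g_k,z_k).$$

If $z_k$ is stationary, the method stops, and we regard the sequence as constant from then on. Otherwise it chooses a Cauchy step $s_k(\alpha_k)$ with

$$\psi_k(s_k(\alpha_k))\le\mu_0\,g_k^Ts_k(\alpha_k),\qquad \|s_k(\alpha_k)\|\le\mu_1\Delta_k. \tag{3.1}$$

It is also required that either $\alpha_k\ge\gamma_1$, or $\alpha_k\ge\gamma_2\bar\alpha$ for some $\bar\alpha>0$ such that

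$$\psi_k(s_k(\bar\alpha))\ge(1-\mu_0)\,g_k^Ts_k(\bar\alpha)\qquad\text{or}\qquad\|s_k(\bar\alpha)\|\ge\mu_1\Delta_k. \tag{3.2}$$

The trial step is any vector $s_k$ with

$$\psi_k(s_k)\le\mu_0\,\psi_k(s_k(\alpha_k)),\qquad\|s_k\|\le\mu_1\Delta_k,\qquad z_k+s_k\ge0. \tag{3.3}$$

Let $\rho_k=(F(z_k+s_k)-F(z_k))/\psi_k(s_k)$. The method sets $z_{k+1}=z_k+s_k$ if $\rho_k>\eta_1$, and $z_{k+1}=z_k$ otherwise. The quotient $\Delta_{k+1}/\Delta_k$ is chosen in $[\sigma_1,\sigma_2]$ if $\rho_k\le\eta_1$, in $[\sigma_1,\sigma_3]$ if $\eta_1<\rho_k<\eta_2$, and in $[1,\sigma_3]$ if $\rho_k\ge\eta_2$.

We measure stationarity by the continuous function

$$\chi(z)=\nabla F(z)^T\min(\nabla F(z),z),\qquad z\ge0.$$

Each term of this inner product is nonnegative, and $\chi$ vanishes exactly at the stationary points. The following bound is of a standard type [2, 3], but on the orthant it can be checked one component at a time.

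**Lemma 3.1.** *For each $M>0$ there is a $c>0$ such that, if $z_k$ is not stationary and $\|J_k\|\le M$, then*

$$-\psi_k(s_k)\ge c\,\chi(z_k)\min\left(1,\Delta_k/\|h_k\|\right).$$

**Proof.** Write $g=g_k$, $z=z_k$, and $D(\alpha)=-g^Ts_k(\alpha)$. The $i$th term of $D(\alpha)$ is $\alpha g_i^2$ if $g_i<0$, and $\min(\alpha g_i^2,g_iz_i)$ otherwise. Moreover, the $i$th component of $-s_k(\alpha)$ lies between $0$ and $\alpha g_i$. Therefore

$$D(\alpha)\ge\min(1,\alpha)\,\chi(z),\qquad \|s_k(\alpha)\|^2\le\alpha D(\alpha),\qquad\|s_k(\alpha)\|\le\alpha M\|h_k\|.$$

The first alternative in (3.2) gives

$$0<\mu_0D(\bar\alpha)\le\tfrac12\|J_ks_k(\bar\alpha)\|^2\le\tfrac12M^2\bar\alpha D(\bar\alpha),$$

so that $\bar\alpha\ge2\mu_0/M^2$. The second gives $\bar\alpha\ge\mu_1\Delta_k/(M\|h_k\|)$. In every case $\alpha_k$ is at least a fixed positive multiple of $\min(1,\Delta_k/\|h_k\|)$. The lemma follows because (3.1) and (3.3) give $-\psi_k(s_k)\ge\mu_0^2D(\alpha_k)$. ∎

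In particular, $\psi_k(s_k)<0$. Hence $\|h_k+J_ks_k\|\le\|h_k\|$, and $\{\|h_k\|\}$ is nonincreasing. Let $t_k=h(z_k+s_k)-h_k-J_ks_k$. Expanding $\|h(z_k+s_k)\|^2$ gives

$$|\rho_k-1|\le\frac{\|h_k\|\,\|t_k\|+\frac12\|t_k\|^2}{-\psi_k(s_k)}. \tag{3.4}$$

By continuity of $h'$, we have $t_k=o(\|s_k\|)$ if $\{z_k\}$ converges and $s_k\to0$.

**Theorem 3.2.** *Let $f$ be continuously differentiable on $\mathbb R^n_+$. Every limit point of $\{z_k\}$ is stationary. If $x^*$ is a regular limit point of $\{x_k\}$, then $x^*$ solves (1.1) and $h_k\to0$.*

**Proof.** Suppose that a limit point $z^*$ is not stationary, so that the method does not stop. By Lemma 3.1 and $\|h_k\|\le\|h_0\|$, there are $\delta,c>0$ such that

$$-\psi_k(s_k)\ge c\min(1,\Delta_k)\qquad\text{whenever }\|z_k-z^*\|\le2\delta. \tag{3.5}$$

Let $S$ consist of the indices $k$ with $\|z_k-z^*\|\le2\delta$ and $\rho_k>\eta_1$. Each of these iterations lowers $F\ge0$ by at least $\eta_1c\min(1,\Delta_k)$, and hence $\sum_{k\in S}\Delta_k<\infty$. Choose $k_0$ so that

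$$\|z_{k_0}-z^*\|\le\delta,\qquad \mu_1\sum_{k\in S,\ k\ge k_0}\Delta_k\le\delta.$$

By induction, the iterates from $k_0$ on stay within $2\delta$ of $z^*$ and trace a path of length at most $\delta$. Thus $z_k\to z^*$.

For $k\ge k_0$ we have $\Delta_{k+1}\le\sigma_3\Delta_k$ if $k\in S$, and $\Delta_{k+1}\le\sigma_2\Delta_k$ otherwise. Summing up to any $K$ yields

$$(1-\sigma_2)\sum_{k=k_0}^K\Delta_k\le\Delta_{k_0}+\sigma_3\sum_{k\in S}\Delta_k,$$

so $\Delta_k\to0$. Then $t_k=o(\Delta_k)$, and (3.4) and (3.5) show that $\rho_k\to1$. The updating rule makes $\Delta_k$ eventually nondecreasing, which is a contradiction.

Now let $x^*$ be a regular limit point of $\{x_k\}$. Since $\|f(x_k)-y_k\|\le\|h_0\|$, some pair $(x^*,y^*)$ is a limit point of $\{z_k\}$, and is therefore stationary. By Theorem 2.2, $x^*$ solves (1.1) and $h(x^*,y^*)=0$. Monotonicity of $\|h_k\|$ gives $h_k\to0$. ∎

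This proves Theorem 5.1 of [9], where $\{x_k\}$ is also assumed to be bounded. Bounding the length of the path by the decrease in $F$ is a familiar technique in trust region theory [3].

## 4 Superlinear Convergence

As in [9], we consider a solution $x^*$ of (1.1) such that

$$x^*+f(x^*)>0,\qquad [f'(x^*)]_{\mathcal B}\ \text{is nonsingular}, \tag{4.1}$$

where the subscript denotes the principal submatrix indexed by $\mathcal B=\{i:x_i^*>0\}$. Set $z^*=(x^*,f(x^*))$ and $e_k=z_k-z^*$.

The matrix $h'(z^*)$ is nonsingular, as observed in [9]. Indeed, let $(u,v)$ lie in its null space. The second block of equations gives $v_{\mathcal B}=0$ and $u_i=0$ for $i\notin\mathcal B$. The first block, $f'(x^*)u=v$, then gives $u_{\mathcal B}=0$ and $v=0$.

**Theorem 4.1.** *Let $f$ be continuously differentiable on $\mathbb R^n_+$, and let $x^*$ be a limit point of $\{x_k\}$ that solves (1.1) and satisfies (4.1). Then $z_k\to z^*$. If the method does not stop, then $\rho_k\to1$, the radii $\Delta_k$ are bounded away from zero, and $\|h_k\|\to0$ Q-linearly. In particular, $z_k\to z^*$ R-linearly.*

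**Proof.** Solutions are regular, so $h_k\to0$ by Theorem 3.2, and $z^*$ is a limit point of $\{z_k\}$. We may assume that the method does not stop.

Since $h(z^*)=0$ and $h'(z^*)$ is nonsingular, there are $\delta>0$ and $C\ge1$, depending only on $h$ and $z^*$, such that $\|e_k\|\le\delta$ implies

$$\|J_k^{-1}\|\le C,\qquad\|e_k\|\le C\|h_k\|,\qquad\|s_k\|\le2C\|h_k\|. \tag{4.2}$$

The third inequality follows from the first because $\|J_ks_k\|\le2\|h_k\|$. For large $k$, then, $\|e_k\|\le\delta$ implies $\|e_{k+1}\|\le3C\|h_k\|\le\delta$. Hence (4.2) holds for all large $k$, and $e_k\to0$.

We next bound $\chi(z_k)$ from below. The vector $d_k=J_ke_k-h_k$ is $o(\|e_k\|)$, and hence $o(\|h_k\|)$. Thus, for large $k$,

$$g_k^Te_k=h_k^T(h_k+d_k)\ge\tfrac12\|h_k\|^2.$$

Let $\tau=1/(4C^2)$. Omitting the index $k$, we have for each component

$$g_ie_i\le\tau e_i^2+\tau^{-1}g_i\min(g_i,z_i).$$

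If $g_i\le z_i$, this follows from the inequality of arithmetic and geometric means. Otherwise it follows from $g_i>0$ and $e_i\le z_i$. Summing and using (4.2), we obtain $\chi(z_k)\ge\frac14\tau\|h_k\|^2$. Lemma 3.1, with (3.3) and (4.2), now provides constants $c,c'>0$ such that, for large $k$,

$$-\psi_k(s_k)\ \ge\ c\,\|h_k\|\min(\|h_k\|,\Delta_k)\ \ge\ c'\,\|h_k\|\,\|s_k\|. \tag{4.3}$$

Since $t_k=o(\|s_k\|)$ and $\|s_k\|\le2C\|h_k\|$, inequality (3.4) yields $\rho_k\to1$. Eventually, therefore, every step is accepted, $\Delta_k$ is nondecreasing, and $\Delta_k\ge\|h_k\|$. Then (4.3) gives $F(z_{k+1})\le(1-2\eta_1c)F(z_k)$. The R-linear convergence of $\{z_k\}$ follows from (4.2). ∎

Faster convergence requires a more accurate step. Let $P_k$ be the projection that sets to zero the components in which $z_k+s_k$ vanishes. The condition used in [9] is that, for a fixed $\mu_*\in(0,\mu_1)$ and tolerances $\xi_k\ge0$,

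$$\|P_kJ_k^T(h_k+J_ks_k)\|\le\xi_k\|h_k\|\qquad\text{whenever }\|s_k\|\le\mu_*\Delta_k. \tag{4.4}$$

**Theorem 4.2.** *Assume (4.4) and the hypotheses of Theorem 4.1. Then $z_k\to z^*$ Q-linearly if $\limsup\xi_k$ is sufficiently small, and Q-superlinearly if $\xi_k\to0$. The convergence is Q-quadratic if $\xi_k=O(\|h_k\|)$ and $f'$ is Lipschitz continuous near $x^*$.*

**Proof.** We may assume that the method does not stop. By Theorem 4.1 and (4.2), for large $k$ we have $z_{k+1}=z_k+s_k$ and $\|s_k\|\le\mu_*\Delta_k$. Also, every zero component of $z_{k+1}$ is eventually a zero component of $z^*$, so $P_ke_{k+1}=e_{k+1}$. Taking the inner product of

$$J_ke_{k+1}=(h_k+J_ks_k)+d_k$$

with $J_ke_{k+1}$, and using (4.4), we find

$$\|J_ke_{k+1}\|^2\le\xi_k\|h_k\|\,\|e_{k+1}\|+\|d_k\|\,\|J_ke_{k+1}\|.$$

Since $\|e_{k+1}\|\le C\|J_ke_{k+1}\|$, it follows that

$$\|e_{k+1}\|\le C^2\xi_k\|h_k\|+C\|d_k\|.$$

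Here $\|h_k\|\le2\|h'(z^*)\|\,\|e_k\|$ for large $k$, and $d_k=o(\|e_k\|)$. If $f'$ is Lipschitz continuous near $x^*$, then $d_k=O(\|e_k\|^2)$. All three assertions follow. ∎

The identity $P_ke_{k+1}=e_{k+1}$ is taken from [9], and the final estimate follows the pattern of the inexact Newton analysis of Dembo, Eisenstat, and Steihaug [5]. The comparison of $\chi$ with $\|h\|^2$ adapts to the orthant the usual argument for unconstrained systems of equations [10].

Theorems 4.1 and 4.2 contain Theorems 6.2, 6.4, and 6.5 of [9]. The steps considered there are built from the Cauchy step by a bounded number of feasible minor iterations inside the trust region. Each minor iteration $w\to w'$ satisfies

$$\psi_k(w')-\psi_k(w)\le\mu_0\nabla\psi_k(w)^T(w'-w).$$

By convexity the left side is at least $\nabla\psi_k(w)^T(w'-w)$, so both sides are nonpositive. These steps therefore satisfy (3.3), which is all that we have used besides (4.4).

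Moré suggested that R-linear convergence might hold without requiring small tolerances. Theorem 4.1 confirms this, with no condition on $\xi_k$. Since $\|h_k\|/\|h'(z^*)e_k\|\to1$, the convergence is in fact Q-linear in the norm $e\mapsto\|h'(z^*)e\|$. We do not claim a Q-linear rate in the Euclidean norm for arbitrary tolerances.

## References

[1] R. Andreani, J. J. Júdice, J. M. Martínez, and J. Patrício, *On the natural merit function for solving complementarity problems*, Math. Programming, 130 (2011), pp. 211–223.

[2] J. V. Burke, J. J. Moré, and G. Toraldo, *Convergence properties of trust region methods for linear and convex constraints*, Math. Programming, 47 (1990), pp. 305–336.

[3] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, 2000.

[4] T. De Luca, F. Facchinei, and C. Kanzow, *A semismooth equation approach to the solution of nonlinear complementarity problems*, Math. Programming, 75 (1996), pp. 407–439.

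[5] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

[6] F. Facchinei and C. Kanzow, *On unconstrained and constrained stationary points of the implicit Lagrangian*, J. Optim. Theory Appl., 92 (1997), pp. 99–115.

[7] G. H. Golub and V. Pereyra, *The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate*, SIAM J. Numer. Anal., 10 (1973), pp. 413–432.

[8] C.-J. Lin and J. J. Moré, *Newton's method for large bound-constrained optimization problems*, SIAM J. Optimization, 9 (1999), pp. 1100–1127.

[9] J. J. Moré, *Global methods for nonlinear complementarity problems*, Preprint MCS-P429-0494, Argonne National Laboratory, 1994. Journal version: Math. Oper. Res., 21 (1996), pp. 589–614.

[10] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[11] N. Yamashita and M. Fukushima, *Some properties of the restricted NCP-functions for the nonlinear complementarity problem*, RIMS Kôkyûroku 1015, Kyoto University, 1997.
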